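# Barely Unbalanced: Exact Recovery of Latent Subclasses by Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation trained on coarse labels is most useful when it also resolves the subclasses that nobody labeled. To this end, Chen et al. (2022) added a class-conditional InfoNCE term to the supervised contrastive loss. They showed that the combined loss can spread a class out, but not that its minimizers organize this spread by subclass. We prove that they do so exactly, with no restriction on the encoder. Suppose that augmentations stay within subclasses and mix each one with a positive spectral gap, however small. Then, for a window of loss weights just above the collapse threshold, every minimizer maps each subclass to its own single point. For equal subclasses we compute the window and the minimizer in closed form. For unequal ones, we bound the window and the separation from below independently of the proportions, so arbitrarily rare subclasses are recovered. Once the dimension exceeds a bound that does not depend on the sample size, the same holds at every second-order stationary point. When augmentations leak between subclasses, the transfer error is of order leakage divided by gap, a rate that no method can improve.

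## 1 Introduction

Supervised contrastive learning (SupCon) [2] sends each class to one point [3]. This erases *latent subclasses*, on which fine-grained transfer and worst-group accuracy depend. Chen et al. [1] studied a remedy, $L_{\rm spread}$, which gives weight $1-\alpha$ to SupCon and weight $\alpha$ to a class-conditional InfoNCE loss. They identified two requirements. The weight must create spread within classes, and an inductive bias must decide which points go where.

Their analysis treats these requirements separately. It obtains spread by comparing trial geometries, and it bounds the width of a subclass by a Lipschitz constant times its width in input space. It does not show that the spread at an optimum lies between subclasses rather than inside them. Later work finds the optimal arrangement of individual instances [4], or proves that subclasses survive in a linear model with a spectral loss [5]. To our knowledge, the motivating question has remained open: does minimizing $L_{\rm spread}$ recover the latent subclasses?

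We answer it by treating the two requirements together. Near $\alpha=K/(2K-1)$, where $K$ is the number of classes, attraction and repulsion within a class almost cancel. A small net repulsion $\varepsilon$ remains. It separates groups that the inductive bias does not connect, but it cannot open a group that the bias holds together with strength well above $\varepsilon$. Since the user chooses $\varepsilon$, an arbitrarily weak bias is enough.

**Question 1: What does the optimum recover?** Let $\lambda$ be the spectral gap of the augmentations within subclasses. For equal subclasses, and short of a saturation point, the minimizers send the subclasses to distinct single points if and only if
$$\frac{K}{2K-1}<\alpha\le\frac{K}{2K-1-(K-1)\lambda}$$
(Theorem 1). For arbitrary proportions, recovery holds on a window of width proportional to $\lambda$, and all distances between the subclasses of a class agree within a factor of two (Theorem 2). A gradient penalty of any positive weight can replace the augmentations (Corollary 1).

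**Question 2: Is recovery stable?** The loss is not convex in the encoder, and augmentations are imperfect. We show that in high enough dimension the loss has no spurious second-order stationary points (Theorem 3). If a small fraction $\Phi$ of augmentation pairs cross between subclasses, the mean classifier confuses $O(\Phi/\lambda)$ of the mass (Theorem 4). This is optimal (Proposition 2).

## 2 Background

Section 2.1 describes the data and the transfer task. Section 2.2 recalls the loss, and Section 2.3 names the two geometries that appear in our results.

### 2.1 Data Setup

Inputs $x\sim\mathcal P$ fall into $K\ge2$ classes of equal mass. Here $\mathcal P$ may be a population or an empirical distribution. Each class is partitioned into at most $M$ subclasses, and there are $N$ subclasses in all. Subclass $z$ has law $\mathcal P_z$, proportion $p_z>0$ within its class, and mass $\pi_z=p_z/K$. We write $z\sim z'$ when $z$ and $z'$ share a class, and call them *siblings* if also $z\ne z'$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $M$ unless we say otherwise.

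An encoder is any measurable map $f$ into $\mathcal S^{d-1}$, identified up to null sets. We assume $d\ge N$ throughout. Put
$$\mu_z=\mathbb E_{\mathcal P_z}f,\qquad V_z=\mathbb E_{\mathcal P_z}\|f-\mu_z\|^2=1-\|\mu_z\|^2,\qquad \mathcal V(f)=\sum_z\pi_zV_z .$$

**Augmentations.** An augmentation pair $(x,\tilde x)$ lies within one class and has both marginals equal to $\mathcal P$. The *leakage* $\Phi$ is the probability that $x$ and $\tilde x$ lie in different subclasses. The *gap* of $z$ is the largest $\lambda_z\in[0,\infty]$ such that
$$\tfrac12\,\mathbb E\big[(g(x)-g(\tilde x))^2\,\mathbf 1\{x,\tilde x\in z\}\big]\ge\lambda_z\pi_z\operatorname{Var}_{\mathcal P_z}(g)$$
for all bounded measurable $g$. Let $\lambda=\min(1,\min_z\lambda_z)$. Summing over coordinates gives
$$\mathcal E(f):=\tfrac12\,\mathbb E\|f(x)-f(\tilde x)\|^2\ \ge\ \sum_z\lambda_z\pi_zV_z\ \ge\ \lambda\,\mathcal V(f).\tag{1}$$

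**Coarse-to-fine transfer.** As in [1], we use the mean classifier. Let $W_z$ be the average of $f$ over $n$ independent labeled examples from $\mathcal P_z$. For siblings $z,z'$ and a margin $\gamma>0$, define
$$\operatorname{err}_{n,\gamma}(z,z')=\Pr\big[f(x)\cdot(W_z-W_{z'})<\gamma\big].$$
The probability is over the labeled examples and an independent $x\sim\mathcal P_z$.

### 2.2 The Loss and Its Balance Point

Given $x$, draw $x^+$ from its class and $x^-$ from the other classes. For a temperature $\tau>0$ and a weight $\alpha\in(0,1)$, the asymptotic loss of [1, Definition 1] is
$$\begin{aligned}L_{\rm spread}(f)={}&(1-\alpha)\Big(\mathbb E\tfrac{\|f(x)-f(x^+)\|^2}{2\tau}+\mathbb E_x\log\mathbb E_{x^-}e^{-\|f(x)-f(x^-)\|^2/2\tau}\Big)\\&+\alpha\Big(\mathbb E\tfrac{\|f(x)-f(\tilde x)\|^2}{2\tau}+\mathbb E_x\log\mathbb E_{x^+}e^{-\|f(x)-f(x^+)\|^2/2\tau}\Big).\end{aligned}$$
It uses no subclass labels. We reparametrize the weight by
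$$\rho=\frac{1-\alpha}{\alpha},\qquad\kappa=\frac{K\rho}{K-1},\qquad\varepsilon=1-\kappa .$$
Thus $\varepsilon$ increases with $\alpha$ and vanishes at the *balance point* $\alpha=K/(2K-1)$.

### 2.3 Two Geometries

An encoder is *class-collapsed* if it maps each class $y$ to $v_y$, where $v_1,\dots,v_K$ are the unit vertices of a centered regular simplex. It is a *subclass simplex* if it is constant on each subclass and its $N$ values are affinely independent.

A subclass simplex solves both tasks studied in [1]. One labeled example per subclass gives zero transfer error. Grouping equal embeddings returns the true subclasses, which group-robust training takes as input.

Below, "unique" means unique up to an orthogonal map of $\mathbb R^d$.

## 3 Recovering Subclasses Exactly

Section 3.1 treats equal subclasses in closed form. Section 3.2 allows arbitrary proportions, and Section 3.3 covers inductive biases other than augmentation. Proofs are deferred to Appendix A.

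### 3.1 The Recovery Window

Up to the balance point, no augmentation helps.

**Proposition 1.** *If $\varepsilon\le0$, the unique minimizer of $L_{\rm spread}$ is class-collapsed.*

Now suppose that each class has $M\ge2$ subclasses of proportion $1/M$. For each class $y$, let $(e_z)_{z\in y}$ be the unit vertices of a centered regular simplex. Choose these $K$ simplices orthogonal to each other and to all the $v_y$. For $\Delta>0$, let $f_\Delta$ map subclass $z$ of class $y$ to
$$u_z=\sqrt{1-s^2}\;v_y+s\,e_z,\qquad s^2=(1-1/M)\Delta .\tag{2}$$
When $s<1$ this is a subclass simplex, and siblings have inner product $1-\Delta$.

**Theorem 1.** *Assume equal subclasses and $\Phi=0$. Let $\tau>0$ and $\varepsilon>0$, put*
$$\Delta=\tau\log\Big(1+\frac{M\varepsilon}{1-\varepsilon}\Big),$$
*and suppose $s<1$. If $\varepsilon\le\lambda$, then $f^\star=f_\Delta$ is the unique minimizer of $L_{\rm spread}$. If $\varepsilon>\lambda$, no minimizer is constant on subclasses.*

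For $M=2$, the setting of [1], the condition $s<1$ reads $\varepsilon<\tanh(1/\tau)$. For $K=2$ the window is $2/3<\alpha\le2/(3-\lambda)$. Its left endpoint is the value that [1] found by comparing trial geometries.

The transfer bound of [1] is governed by the ratio $\sigma_f(z)/s_f(y)$ of subclass width to class spread. Throughout the window, this ratio is exactly zero at the optimum.

### 3.2 Rare Subclasses

Worst-group accuracy depends on subclasses that contribute almost nothing to the loss. Standard contrastive losses can merge rare classes even when they are labeled [11, 12]. Near the balance point, $L_{\rm spread}$ keeps rare subclasses apart without their labels.

**Theorem 2.** *Let $\tau\le1$ and $0<\varepsilon\le c$, and let $K$ and the proportions be arbitrary. There are a subclass simplex $f^\star$, with values $u_z$, and thresholds $\eta_z$ with the following properties. The $u_z$ and $\eta_z$ depend only on $K,\tau,\alpha$ and the proportions.*

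1. *Siblings satisfy $\tau\varepsilon/2\le\|u_z-u_{z'}\|^2\le C\tau\varepsilon$. Within a class, the largest sibling distance is at most twice the smallest. Subclasses of different classes are at distance at least $1$.*
2. *The thresholds satisfy $\varepsilon p_z/4\le\eta_z\le C\varepsilon p_z$.*
3. *Suppose $\Phi=0$. If $\lambda_z\ge\eta_z$ for every $z$, then $f^\star$ is the unique minimizer of $L_{\rm spread}$. Otherwise no minimizer is constant on subclasses.*

*In particular, if $\Phi=0$ and $0<\varepsilon\le c\lambda$, every minimizer has $\operatorname{err}_{1,\tau\varepsilon/4}(z,z')=0$ for all siblings $z,z'$.*

Neither this window nor this margin shrinks as a proportion tends to zero. By part 2, rarer subclasses in fact need less mixing.

### 3.3 Other Inductive Biases

If the augmentations of different inputs have disjoint supports, the gap vanishes and the loss is invariant under permutations within classes [1, 8]. The proof of recovery uses the gap only through (1), so any mechanism that supplies such an inequality can take its place.

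**Corollary 1.** *Let $\Phi=0$, and take $f^\star$ from Theorem 2. Let $\mathcal F$ be a set of encoders containing $f^\star$, and let $\mathcal R\ge0$ be a penalty with $\mathcal R(f^\star)=0$. Suppose that $\mathcal E+\tau\mathcal R\ge\lambda'\mathcal V$ on $\mathcal F$ for some $\lambda'\in(0,1]$. If $\varepsilon\le c\lambda'$, then $f^\star$ is the unique minimizer of $L_{\rm spread}+\mathcal R$ over $\mathcal F$.*

With $\mathcal R=0$, this covers encoder families that cannot cut a subclass cheaply, as in [7].

For a second example, let the $\mathcal P_z$ be uniform on disjoint compact convex bodies of diameter at most $R$. Let $\mathcal F$ consist of the encoders that are Lipschitz on each body, and let $\mathcal R(f)=\omega\,\mathbb E\|\nabla f\|_F^2$. The Poincaré inequality for convex bodies [18] gives $\operatorname{Var}_{\mathcal P_z}(g)\le R^2\,\mathbb E_{\mathcal P_z}\|\nabla g\|^2$. So we may take $\lambda'=\min(1,\tau\omega/R^2)$, and every $\omega>0$ has a window of exact recovery.

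## 4 Making Recovery Stable

Section 4.1 replaces global optimality by a local condition. Section 4.2 allows leakage and optimization error.

### 4.1 Stationary Points

Call $f$ *second-order stationary* if, for every bounded measurable field $\xi$ with $\xi(x)\perp f(x)$, the function
$$t\mapsto L_{\rm spread}\big((f+t\xi)/\|f+t\xi\|\big)$$
has zero first derivative and nonnegative second derivative at $t=0$. Every local minimizer has this property.

**Theorem 3.** *Take $f^\star$ and $\eta_z$ from Theorem 2, or take $f^\star$ from Theorem 1 with $\eta_z=\varepsilon$. Suppose that $\Phi=0$, $\tau\le1$, $\max_z\eta_z\le\lambda/2$, and*
$$d\ \ge\ N+\frac{250}{\tau\min(\tau,\lambda)}.\tag{3}$$
*Then $f^\star$ is the unique second-order stationary point of $L_{\rm spread}$.*

Condition (3) involves neither the number of data points nor the proportions.

### 4.2 Transfer under Leakage

**Theorem 4.** *Let $\tau\le1$ and $0<\varepsilon\le c\lambda$, and take $f^\star$ from Theorem 2. Suppose that either*

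- *$L_{\rm spread}(f)\le L_{\rm spread}(f^\star)+\delta$ for some $\delta\ge0$, or*
- *$f$ is second-order stationary and (3) holds, in which case put $\delta=0$.*

*Let $\Psi=\Phi+\delta/\varepsilon$. For all siblings $z,z'$ with $\Psi\le c\,\varepsilon\pi_zp_{z'}$, we have $\|\mu_z-\mu_{z'}\|^2\ge\tau\varepsilon/4$, and for every $n\ge1$,*
$$\operatorname{err}_{n,\tau\varepsilon/16}(z,z')\le\frac{C\Psi}{\lambda}\Big(\frac1{\pi_z}+\frac1{n\pi_{z'}}\Big).$$

The bound has three useful features.

- It does not depend on the dimension or the temperature.
- For $\delta=0$ it does not depend on $\varepsilon$, so any admissible weight gives the same guarantee.
- If $z$ is the rarer sibling, one labeled example per subclass already gives error $O(\Psi/(\lambda\pi_z))$ on $z$.

For $\delta=0$ and large $n$, the total mass confused between $z$ and $z'$ is $O(\Phi/\lambda)$. No choice of loss or architecture improves this rate.

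**Proposition 2.** *Fix $K$, the proportions, siblings $z,z'$, and $n\ge1$. Let $0<\lambda_0\le1/2$ and $0<\Phi\le2\lambda_0\min(\pi_z,\pi_{z'})$. There are a labeled distribution, an augmentation law, and a finite family of subclass partitions with these proportions, leakage $\Phi$ and gap at least $\lambda_0$, with the following property. Any classifier that knows everything except the partition, and sees $n$ examples per subclass, misclassifies expected mass at least $\Phi/(6\lambda_0)$ of $z\cup z'$ for some partition in the family.*

## 5 Related Work and Discussion

**Geometry.** The configuration (2) is the simplex-to-simplex model of Lee et al. [4]. Its vertices there are training instances, whose views are given to the loss as positives, and the dimension must be at least the number of instances minus one. Here the vertices are latent groups that the loss must discover. Xue et al. [5] show that the minimum-norm minimizer of a joint spectral loss retains subclass features in a linear model on a specific distribution. Convexity in the Gram matrix is used to study labeled classes in [12, 13], and [13] also analyzes local minima of SupCon.

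**Augmentation graphs.** Leakage and connectivity assumptions like ours come from HaoChen et al. [6]. HaoChen and Ma [7] obtain a leakage-over-gap rate for a spectral loss. They take the dimension equal to the number of clusters, and their bound carries the ratio of the largest to the smallest cluster mass. For InfoNCE, Wang et al. [10] deduce clustering from connectivity and an alignment assumption, while Parulekar et al. [9] restrict the encoder family. Our exact recovery results concern the log-sum-exp loss itself, allow all encoders, and derive perfect alignment as a conclusion.

**Techniques.** Our optimality proof is a dual certificate, as in semidefinite programming for community detection [14]. The main work is to construct it uniformly in the proportions. Testing a Hessian on Gaussian tangent fields is an idea from [15, 16]. We place these fields orthogonally to the subclass means, so that the excess loss absorbs the error terms. The last step of Theorem 4 is a variance argument of the kind used in [17].

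**Scope.** We optimize over embeddings, not network weights, and we do not analyze the autoencoder of [1]. A weak bias has a price: the window and the guaranteed margin shrink with $\lambda$, and the dimension in (3) grows. We have not optimized the dependence on $M$. Appendix B shows that, for equal subclasses, exact recovery persists with finitely many negatives.

## Appendix A: Proofs

### A.1 An Identity for the Excess Loss

Write $G_f(x,x')=f(x)\cdot f(x')$ and $J=1+\frac\tau\alpha L_{\rm spread}$. Since the embeddings are unit vectors, $J(f)=\mathcal E(f)+F(G_f)$, where
$$F(G)=\tau\,\mathbb E_x\log\mathbb E_{x^+}e^{G(x,x^+)/\tau}+\rho\tau\,\mathbb E_x\log\mathbb E_{x^-}e^{G(x,x^-)/\tau}-\rho\,\mathbb E\,G(x,x^+).$$
Let $q^\pm_{f,x}$ be the law of $x^\pm$ given $x$, reweighted by $e^{G_f(x,\cdot)/\tau}$ and normalized. For a bounded kernel $H$ and encoders $f,f'$, define
$$\begin{aligned}Q_f(H)&=\mathbb E_x\big[\mathbb E_{q^+_{f,x}}H(x,\cdot)+\rho\,\mathbb E_{q^-_{f,x}}H(x,\cdot)\big],\\ \ell_f(H)&=Q_f(H)-\rho\,\mathbb E\,H(x,x^+),\\ D(f\|f')&=\mathbb E_x\big[\mathrm{KL}(q^+_{f,x}\|q^+_{f',x})+\rho\,\mathrm{KL}(q^-_{f,x}\|q^-_{f',x})\big].\end{aligned}$$
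Expanding the relative entropies gives
$$F(G_{f'})-F(G_f)=\ell_f(G_{f'}-G_f)+\tau D(f\|f').\tag{4}$$

Now let $f^\star$ be constant on subclasses, with values $u_z$ and kernel $G^\star$. Put $G^0_{zz'}=1$ if $z\sim z'$, and $G^0_{zz'}=-1/(K-1)$ otherwise. Define $X$ by $u_z\cdot u_{z'}=G^0_{zz'}+\tau X_{zz'}$, and let
$$Z_z^+=\sum_{z'\sim z}p_{z'}e^{X_{zz'}},\qquad Z_z^-=\frac1{K-1}\sum_{z'\not\sim z}p_{z'}e^{X_{zz'}}.$$
Symmetrize in $z,z'$ and use $\rho/(K-1)=\kappa/K$. For every encoder $f$, this gives $\ell_{f^\star}(G_f)=\frac1K\sum_{z,z'}p_zp_{z'}A_{zz'}\,\mu_z\cdot\mu_{z'}$, where
$$A_{zz'}=\begin{cases}\frac12e^{X_{zz'}}\big(1/Z^+_z+1/Z^+_{z'}\big)-\rho,&z\sim z',\\[2pt] \frac{\kappa}{2K}e^{X_{zz'}}\big(1/Z^-_z+1/Z^-_{z'}\big),&z\not\sim z'.\end{cases}$$
A *certificate* for $f^\star$ is a family of numbers $\beta_z>0$ such that
$$A_{zz'}=\frac\kappa K\beta_z\beta_{z'}\quad(z\ne z'),\qquad\sum_z\pi_z\beta_zu_z=0.\tag{5}$$
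Its *thresholds* are $\eta_z=p_z(A_{zz}-\frac\kappa K\beta_z^2)$.

**Lemma 1.** *Suppose that $f^\star$ has a certificate, and put $T(f)=\kappa\|\sum_z\pi_z\beta_z\mu_z\|^2+\tau D(f^\star\|f)$.*

*(a) Every encoder satisfies*
$$J(f)-J(f^\star)=\mathcal E(f)-\mathcal E(f^\star)-\sum_z\eta_z\pi_zV_z+T(f).\tag{6}$$

*(b) If $T(f)=0$, then $f$ is an orthogonal image of $f^\star$.*

*(c) Let $\Phi=0$. If $\lambda_z\ge\eta_z$ for all $z$, then $f^\star$ is the unique minimizer. Otherwise no minimizer is constant on subclasses.*

*Proof.* (a) By (5),
$$\ell_{f^\star}(G_f)=\sum_z\eta_z\pi_z\|\mu_z\|^2+\kappa\Big\|\sum_z\pi_z\beta_z\mu_z\Big\|^2.$$
Subtract the same formula for $f=f^\star$ and apply (4).

(b) Since $D(f^\star\|f)=0$, for almost every $x$ the function $(G_f-G^\star)(x,\cdot)$ is almost surely constant on the class of $x$. It is also almost surely constant on the complement of that class. Hence $(f(x)-\mu_z)\cdot(f(x')-\mu_z)=0$ for almost all $x,x'\in z$. The mean square of this product is the squared Frobenius norm of the covariance of $f$ on $z$, so $f$ is constant on $z$.

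The symmetric matrix $\mu_z\cdot\mu_{z'}-u_z\cdot u_{z'}$ therefore has zero diagonal, and so it vanishes within classes. Its cross-class entries are constant along each row. They share one value $t$, because a complete multipartite graph is connected. By (5),
$$0=\Big\|\sum_z\pi_z\beta_z\mu_z\Big\|^2=t\sum_{z\not\sim z'}\pi_z\pi_{z'}\beta_z\beta_{z'},$$
so $t=0$. The two Gram matrices agree, which proves (b).

(c) Here $\mathcal E(f^\star)=0$. The first claim follows from (1), (6) and (b).

Suppose instead that $\lambda_z<\eta_z$ for some $z$. Choose a bounded mean-zero $g$, supported on $z$, with $\mathcal E(g)<\eta_z\pi_z\operatorname{Var}_{\mathcal P_z}(g)$. By (5), the values of $f^\star$ span at most $N-1$ dimensions, so some unit vector $e$ is orthogonal to all of them. Put $f_t=\sqrt{1-t^2g^2}\,f^\star+tg\,e$.

Let $t\to0$ with everything else fixed. Both $G_{f_t}-G^\star$ and the changes in the subclass means are uniformly $O(t^2)$, so $T(f_t)=O(t^4)$. Thus (6) gives
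$$J(f_t)-J(f^\star)=t^2\big(\mathcal E(g)-\eta_z\pi_z\operatorname{Var}_{\mathcal P_z}(g)\big)+O(t^4)<0$$
for small $t\neq0$. But (6) also shows that $J(f)\ge J(f^\star)$ whenever $f$ is constant on subclasses. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** Regard each class as a single subclass. This partition has no leakage. The class-collapsed encoder has $X=0$, so $\beta\equiv1$ is a certificate. Its thresholds are $1-\rho-\kappa/K=\varepsilon\le0$. Apply Lemma 1(c). ∎

**Proof of Theorem 1.** For siblings, $e^{X_{zz'}}=\kappa/(\kappa+M\varepsilon)$, and hence $Z_z^+=1/(\kappa+M\varepsilon)$. So $A_{zz'}=\kappa-\rho=\kappa/K$. Across classes $X$ is constant, so again $A_{zz'}=\kappa/K$. Since $\sum_zu_z=0$, the family $\beta\equiv1$ is a certificate. Its thresholds are
$$\eta_z=\frac1M\Big(\kappa+M\varepsilon-\rho-\frac\kappa K\Big)=\varepsilon.$$
Apply Lemma 1(c). ∎

**Proof of Theorem 2.** We solve the certificate equations for a matrix, and then show that it is a Gram matrix.

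For $a\in\mathbb R^N$, write $\bar a_y=\sum_{z\in y}p_za_z$. Let $\langle a\rangle$ be the average of $\bar a_y$ over the classes, and put $\hat a_y=\bar a_y-\langle a\rangle$. The average over the classes other than $y$ is $\bar a_{-y}=\langle a\rangle-\hat a_y/(K-1)$. Below, $y$ is always the class of $z$.

*Step 1: the equations.* The unknowns are $a,w,\nu\in\mathbb R^N$. Put $\beta_z=1+\nu_z$, and for all $z,z'$ let
$$Y_{zz'}=\log(\beta_z\beta_{z'})-\log\frac{e^{-w_z}+e^{-w_{z'}}}2 .$$
Set $X_{zz}=0$, set $X_{zz'}=Y_{zz'}$ across classes, and for siblings set
$$X_{zz'}=\log\Big(\rho+\frac\kappa K\beta_z\beta_{z'}\Big)-\log\frac{e^{a_z}+e^{a_{z'}}}2 .$$
Consider the $3N$ equations
$$\begin{gathered}a_z+\log Z_z^+=0,\qquad \log Z_z^--w_z=0,\\ \frac{\bar\nu_y-\bar\nu_{-y}}{(K-1)\tau}+\frac1{K-1}\sum_{z'}p_{z'}\beta_{z'}X_{zz'}=0.\end{gathered}\tag{7}$$
The first two families imply the first condition in (5). The third says that $G=G^0+\tau X$ annihilates the vector $(p_z\beta_z)_z$. When $\varepsilon=0$, the zero vector solves (7).

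*Step 2: the linearization.* To first order in $(\varepsilon,a,w,\nu)$, the entry $X_{zz'}$ equals $-b_z-b_{z'}$ for siblings and $g_z+g_{z'}$ across classes, where
$$2b_z=\varepsilon+a_z-2\nu_z/K,\qquad g_z=\nu_z+w_z/2 .$$
Suppose that the linearized left sides of (7) are at most $r$ in absolute value. Write $\doteq$ for equality up to $O(r)$. Substituting the first two linearized equations into the third gives
$$a_z\doteq(1-2p_z)b_z+\bar b_y,\qquad w_z\doteq g_z+\bar g_{-y},\qquad \frac{K\hat\nu_y}{(K-1)^2\tau}+w_z\doteq\frac{a_z}{K-1}.\tag{8}$$
Split the last two relations into deviations within a class, overall means, and deviations of class means:
$$\begin{gathered}2(\nu_z-\bar\nu_y)\doteq w_z-\bar w_y\doteq\frac{a_z-\bar a_y}{K-1},\qquad \langle\nu\rangle\doteq0,\qquad\langle w\rangle\doteq\frac{\langle a\rangle}{K-1},\\ \hat w_y\doteq\frac{2(K-2)}K\hat\nu_y,\qquad\hat\nu_y\doteq\frac{\hat a_y}{(K-1)B}.\end{gathered}\tag{9}$$
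Here $B=\frac K{(K-1)^2\tau}+\frac{2(K-2)}K$, and $B\ge1$ because $\tau\le1$. Put $\theta=\frac1{K(K-1)}$ and $\chi=2\theta/B\in(0,1]$. Eliminating $\nu$ from the definition of $b$ yields
$$2b_z\doteq\varepsilon+(1-\theta)a_z+\theta\bar a_y-\chi\hat a_y.\tag{10}$$
Inserting the first relation of (8), we find numbers $t_y$ such that
$$b_z\doteq t_yh_z,\qquad h_z=\frac1{1+\theta+2(1-\theta)p_z}\in\Big[\frac13,1\Big].$$
Let $P_y=2\sum_{z\in y}p_z^2h_z$ and $S_y=2\sum_{z\in y}p_z(1-p_z)h_z$. Then $P_y\ge2/(3M)$, $S_y\ge0$ and $P_y+S_y\le2$.

Average the first relation of (8), and then (10), over a class. This gives
$$\bar a_y\doteq t_yS_y,\qquad t_yP_y\doteq\varepsilon-\chi\hat a_y.$$
Hence $t_y(P_y+\chi S_y)\doteq\varepsilon+\chi\langle a\rangle$, which does not depend on $y$. Also $\frac1K\sum_yt_yP_y\doteq\varepsilon$. Therefore
$$t_y\doteq\frac{\varepsilon}{\vartheta\,(P_y+\chi S_y)},\qquad\vartheta=\frac1K\sum_y\frac{P_y}{P_y+\chi S_y}\in\Big[\frac1{3M},1\Big].\tag{11}$$
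Together with (8) and (9), this shows that $\|(a,w,\nu)\|_\infty\le C(\varepsilon+r)$.

Taking $\varepsilon=0$, we see that the Jacobian $\mathcal A$ of (7) in $(a,w,\nu)$ at the origin is injective. It is square, so it is invertible, and $\|\mathcal A^{-1}\|_{\infty\to\infty}\le C$. Taking $r=0$, we see that the exact solution $\mathbf t_0$ of the linearized system is $O(\varepsilon)$, with $t_y\ge\varepsilon/2$. From now on $b$ and $g$ refer to this solution, so that
$$\varepsilon/6\le b_z=t_yh_z\le C\varepsilon,\qquad|g_z|\le C\varepsilon.$$

*Step 3: the nonlinear solution.* The only term of (7) that contains $\tau$ is exactly linear. Each $X_{zz'}$ is a smooth function of at most five variables, with derivatives bounded near the origin uniformly in $K$. Each sum in (7) has nonnegative weights with total at most $2$. So, on a fixed sup-norm ball, the second derivative of (7) is bounded by an absolute constant.

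Write $\mathbf t=(a,w,\nu)$ and let $\mathcal N(\mathbf t,\varepsilon)$ be the nonlinear remainder of (7). On the ball of radius $\varepsilon$ about $\mathbf t_0$, this remainder is $O(\varepsilon^2)$ and $O(\varepsilon)$-Lipschitz. For $\varepsilon\le c$, the map $\mathbf t\mapsto\mathbf t_0-\mathcal A^{-1}\mathcal N(\mathbf t,\varepsilon)$ is therefore a contraction of that ball. Its fixed point solves (7) and equals $\mathbf t_0+O(\varepsilon^2)$. In particular, $\beta_z>0$.

*Step 4: positivity.* Let $\zeta\in\mathbb R^N$ have zero sum. Let $\zeta_y$ be its restriction to class $y$, and let $n_y$ be the sum of the entries of $\zeta_y$. Then $\zeta^\top G^0\zeta=\frac K{K-1}\sum_yn_y^2$. The formula $-\log u=\int_0^\infty(e^{-tu}-e^{-t})\,dt/t$ gives
$$\zeta^\top Y\zeta=\int_0^\infty\Big(\sum_z\zeta_z\exp(-te^{-w_z})\Big)^2\frac{dt}t\ge0 .$$
The matrix $X-Y$ vanishes across classes. Within a class its entries are
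$$2b_z\mathbf 1\{z=z'\}-(b_z+g_z)-(b_{z'}+g_{z'})+O(\varepsilon^2).$$
These blocks have size at most $M$. So for $\varepsilon\le c$,
$$\zeta^\top G\zeta\ge\sum_y\Big(n_y^2-C\tau\varepsilon|n_y|\,\|\zeta_y\|+\tau\Big(\frac\varepsilon3-C\varepsilon^2\Big)\|\zeta_y\|^2\Big)\ge\frac{\tau\varepsilon}4\|\zeta\|^2 .$$
Every vector is a zero-sum vector plus a multiple of the null vector $(p_z\beta_z)_z$. Hence $G$ is positive semidefinite of rank $N-1$. Its diagonal entries equal $1$, so it is the Gram matrix of unit vectors $u_z\in\mathbb R^d$. The last display shows that they are affinely independent. They define $f^\star$, and (5) holds.

*Step 5: conclusion.* For siblings,
$$\|u_z-u_{z'}\|^2=-2\tau X_{zz'}=2\tau\big(b_z+b_{z'}+O(\varepsilon^2)\big).$$
Within a class the $b_z$ differ by a factor of at most $3$. Across classes, $\|u_z-u_{z'}\|^2\ge2-C\varepsilon$. These facts give part 1. Next,
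$$\eta_z=p_z\Big(e^{a_z}-\rho-\frac\kappa K\beta_z^2\Big)=p_z\big(2b_z+O(\varepsilon^2)\big),$$
which gives part 2. Part 3 is Lemma 1(c). The last claim follows from $u_z\cdot(u_z-u_{z'})=\frac12\|u_z-u_{z'}\|^2\ge\tau\varepsilon/4$. ∎

We record one more consequence of $X=O(\varepsilon)$. For $\varepsilon\le c$,
$$\text{the density of }q^\pm_{f^\star,x}\text{ with respect to the law of }x^\pm\text{ given }x\text{ lies in }[\tfrac12,2].\tag{12}$$

**Proof of Corollary 1.** For small $c$, all the $\eta_z$ are at most $\lambda'$. By (6), every $f\in\mathcal F$ satisfies
$$J(f)+\tfrac\tau\alpha\mathcal R(f)-J(f^\star)\ge\mathcal E(f)+\tau\mathcal R(f)-\lambda'\mathcal V(f)+T(f)\ge T(f).$$
Apply Lemma 1(b). ∎

### A.3 Proofs for Section 4

The next lemma does not assume $\Phi=0$.

**Lemma 2.** *Take $f^\star$ and $\eta_z$ as in Theorem 3, and assume $\tau\le1$, $\max_z\eta_z\le\lambda/2$ and (3). Then every second-order stationary $f$ satisfies*
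$$\tfrac\lambda4\,\mathcal V(f)+T(f)\le\mathcal E(f^\star).$$

*Proof.* Write $G=G_f$ and $\mathcal V=\mathcal V(f)$. In this proof a prime denotes evaluation at the second argument of a kernel. Along the curve defined by a tangent field $\xi$, the kernel is $G+tG_1+t^2G_2+o(t^2)$, where
$$G_1=\xi\cdot f'+f\cdot\xi',\qquad G_2=\xi\cdot\xi'-\tfrac12\big(\|\xi\|^2+\|\xi'\|^2\big)G .$$
The derivative of $J$ with respect to the kernel is $\Lambda(H)=\ell_f(H)-\mathbb E\,H(x,\tilde x)$. The second derivative of a log-partition function is a variance, which is at most a second moment. So second-order stationarity implies
$$0\le\Lambda(G_2)+\frac1{2\tau}Q_f(G_1^2).\tag{13}$$

Let $k=d-N$, and let $\Pi$ be an orthogonal projection of rank $k$ that annihilates every $\mu_z$. Put $g=\Pi f$ and $h=\|g\|^2$. Then $0\le h\le1$ and $\mathbb E\,h\le\mathcal V$. Let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussians, and take
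$$\xi(x)=\big(I-f(x)f(x)^\top\big)\,\Pi\,\Gamma f^\star(x).$$
Direct computation gives
$$\mathbb E_\Gamma\,\xi\cdot\xi'=G^\star\,(k-h-h'+G\,g\cdot g'),\qquad\mathbb E_\Gamma\|\xi\|^2=k-h,\qquad\mathbb E_\Gamma(\xi\cdot f')^2=\|g'-Gg\|^2 .$$
Consequently
$$\big|\mathbb E_\Gamma G_2-k(G^\star-G)\big|\le2(h+h'),\qquad\mathbb E_\Gamma G_1^2\le8(h+h').$$
Let $S=Q_f(h+h')$, and note that $\rho\le1$. Any kernel with $|H|\le h+h'$ has $|\Lambda(H)|\le S+4\mathcal V$. Averaging (13) over $\Gamma$ therefore yields
$$k\,\Lambda(G-G^\star)\le2S+8\mathcal V+\frac{4S}\tau\le\frac{6S+8\mathcal V}\tau.\tag{14}$$

To bound $S$, use the Gibbs variational inequality and $e^h\le1+(e-1)h$:
$$\mathbb E_{q^\pm_{f,x}}h\le\mathrm{KL}(q^\pm_{f,x}\|q^\pm_{f^\star,x})+(e-1)\,\mathbb E_{q^\pm_{f^\star,x}}h .$$
The measure $\mathbb E_x\,q^\pm_{f^\star,x}$ is at most $2\mathcal P$. For Theorem 2 this follows from (12), and for Theorem 1 the measure equals $\mathcal P$ by symmetry. Hence
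$$S\le2\mathcal V+D(f\|f^\star)+4(e-1)\mathcal V\le D(f\|f^\star)+9\mathcal V .$$
By (4), we have $\Lambda(G-G^\star)=J(f)-J(f^\star)+\tau D(f\|f^\star)$. So (14) becomes
$$J(f)-J(f^\star)+\Big(\tau-\frac6{k\tau}\Big)D(f\|f^\star)\le\frac{62}{k\tau}\,\mathcal V .$$
By (3), the coefficient of $D$ is nonnegative and the right side is at most $\frac\lambda4\mathcal V$. On the other hand, (1) and (6) give
$$J(f)-J(f^\star)\ge\tfrac\lambda2\,\mathcal V+T(f)-\mathcal E(f^\star).\tag{15}$$
Combining the two bounds proves the lemma. ∎

**Proof of Theorem 3.** Since $\mathcal E(f^\star)=0$, Lemma 2 forces $T(f)=0$ at every second-order stationary point, and Lemma 1(b) applies. Conversely, $f^\star$ is a minimizer by Lemma 1(c), so it is second-order stationary. ∎

**Proof of Theorem 4.** Choose $c$ so that $\eta_z\le\lambda/2$ for all $z$. Augmentations preserve classes, so Theorem 2 gives $\mathcal E(f^\star)\le C\tau\varepsilon\Phi$.

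In the first case $J(f)-J(f^\star)\le2\tau\delta$, because $\alpha\ge1/2$, and we use (15), which holds for every encoder. In the second case we use Lemma 2. Either way,
$$\mathcal V(f)\le\frac{C\tau\varepsilon\Psi}\lambda,\qquad D(f^\star\|f)\le C\varepsilon\Psi.\tag{16}$$

*Separation of the means.* Name the two siblings $1$ and $2$, with $p_1\ge p_2$. Note that $\pi_1p_2=\pi_zp_{z'}\le\pi_2$. For $x$ in subclass $1$, we have $q^+_{f^\star,x}=\sum_{j\sim1}q_j\mathcal P_j$, where $q_j\ge p_j/2$ by (12). With $H=(G_f-G^\star)/\tau$,
$$\mathrm{KL}(q^+_{f^\star,x}\|q^+_{f,x})=\log\mathbb E_{q^+_{f^\star,x}}e^{H(x,\cdot)}-\mathbb E_{q^+_{f^\star,x}}H(x,\cdot).$$
Put $H_j=(\mu_1\cdot\mu_j-u_1\cdot u_j)/\tau$ and $\bar H=\log\sum_jq_je^{H_j}$. Apply Jensen's inequality within each subclass $j$, and then over $x\sim\mathcal P_1$. This gives
$$D(f^\star\|f)\ge\pi_1\Big(\bar H-\sum_jq_jH_j\Big)=\pi_1\sum_jq_j\,\psi(H_j-\bar H),$$
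where $\psi(t)=e^t-1-t\ge\frac13\min(|t|,1)^2$. One of $H_1,H_2$ is at distance at least $|H_1-H_2|/2$ from $\bar H$. So by (16),
$$\pi_1p_2\min(|H_1-H_2|,2)^2\le24\,D(f^\star\|f)\le C\varepsilon\Psi .$$
Now use $\Psi\le c\varepsilon\pi_1p_2$ with $c$ small. The last display gives $|H_1-H_2|\le\varepsilon/16$, and (16) gives $V_2\le\tau\varepsilon/8$. Since
$$\tau(H_1-H_2)=\mu_1\cdot(\mu_1-\mu_2)-\tfrac12\|u_1-u_2\|^2,$$
Theorem 2 yields $\mu_1\cdot(\mu_1-\mu_2)\ge3\tau\varepsilon/16$. Therefore
$$R^2:=\|\mu_1-\mu_2\|^2=2\mu_1\cdot(\mu_1-\mu_2)+V_1-V_2\ge\tau\varepsilon/4 .$$

*Classification.* Let $x_i\sim\mathcal P_z$ and $x_i'\sim\mathcal P_{z'}$ be the labeled examples. On the sphere,
$$2f(x)\cdot(W_z-W_{z'})=\frac1n\sum_i\|f(x)-f(x_i')\|^2-\frac1n\sum_i\|f(x)-f(x_i)\|^2 .$$
The first average is at least $\|f(x)-W_{z'}\|^2$, and the second has mean $2V_z$. By Markov's inequality, outside an event of probability at most $(96V_z+64V_{z'}/n)/R^2$, all three of the following hold:
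$$\|f(x)-\mu_z\|\le\frac R8,\qquad\|W_{z'}-\mu_{z'}\|\le\frac R8,\qquad\frac1n\sum_i\|f(x)-f(x_i)\|^2\le\frac{R^2}{16}.$$
In that case $f(x)\cdot(W_z-W_{z'})\ge\frac12\big(\frac9{16}-\frac1{16}\big)R^2\ge\tau\varepsilon/16$. Bounding $V_z$ and $V_{z'}$ by (16) completes the proof. ∎

**Proof of Proposition 2.** Let $m=\Phi/(2\lambda_0)$. The set $z\cup z'$ consists of two cores $o,o'$, of masses $\pi_z-m/2$ and $\pi_{z'}-m/2$, and $8n$ leaves of mass $m/(8n)$ each. Every other subclass is one point.

The augmentation law gives mass $\lambda_0m/(8n)$ to each ordered pair made of a leaf and a core, in either order. It puts the remaining mass on the diagonal. This is possible because $2\lambda_0\le1$ and each core has mass at least $m/2\ge\lambda_0m$.

A partition in the family assigns $o$ and any $4n$ leaves to $z$, and the rest to $z'$. Its leakage is $2\lambda_0m=\Phi$. The quadratic form that defines $\lambda_z$ equals
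$$\lambda_0\pi_z\,\mathbb E_{\mathcal P_z}(g-g(o))^2\ge\lambda_0\pi_z\operatorname{Var}_{\mathcal P_z}(g),$$
and likewise for $z'$.

Choose the partition uniformly at random. Given the examples, at least $3n$ leaves of each subclass are unseen, and the assignment of the unseen leaves is uniform subject to these two counts. Any classifier thus mislabels at least $3n$ leaves in expectation. Their mass is $3m/8\ge\Phi/(6\lambda_0)$, and some partition attains at least this average. ∎

## Appendix B: Additional Theoretical Results

With $n^+,n^-\ge1$ negatives, drawn independently given $x$, the population loss of [1] is
$$\begin{aligned}L(f)={}&(1-\alpha)\,\mathbb E\log\Big(1+\sum_{i\le n^-}e^{(G_f(x,x_i^-)-G_f(x,x^+))/\tau}\Big)\\&+\alpha\,\mathbb E\log\Big(1+\sum_{i\le n^+}e^{(G_f(x,x_i^+)-G_f(x,\tilde x))/\tau}\Big).\end{aligned}$$
The balance point moves, but a recovery window remains.

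**Proposition 3.** *Assume $M\ge2$ equal subclasses per class, $\Phi=0$ and $\lambda>0$. Define $\alpha_0$ by*
$$\frac{1-\alpha_0}{\alpha_0}=\frac{K-1}K\cdot\frac{n^+}{n^++1}\Big(1+\frac{e^{K/((K-1)\tau)}}{n^-}\Big).$$
*There is an $\alpha_1>\alpha_0$ such that, for each $\alpha\in(\alpha_0,\alpha_1)$, the unique minimizer of $L$ is a subclass simplex $f_\Delta$.*

*Proof.* Evaluate all softmax weights at $f_\Delta$, for small $\Delta\ge0$. They depend only on subclass labels.

- Let $A_0$ and $A_1$ be the expected total weights, in the second logarithm, of the $x_i^+$ inside and outside the subclass of $x$.
- Let $B_0$ and $B_1$ be the expected total weight of the $x_i^-$ in the first logarithm, restricted to the events that $x^+$ is inside and outside that subclass.

The derivative of $\tau L$ in the kernel direction $H$ is
$$-\alpha(A_0+A_1)\,\mathbb E\,H(x,\tilde x)+c_0\mathbb E_0H+c_1\mathbb E_1H+c_2\mathbb E_2H .$$
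Here $\mathbb E_0,\mathbb E_1,\mathbb E_2$ average over pairs drawn from one subclass, from siblings, and from different classes, independently given their subclasses. The coefficients are $c_j=\alpha A_j-(1-\alpha)B_j$ for $j=0,1$, and $c_2=(1-\alpha)(B_0+B_1)$.

Define $\alpha(\Delta)$ by
$$\alpha A_1=(1-\alpha)\Big(B_1+\frac{M-1}{M(K-1)}(B_0+B_1)\Big).$$
As $\Delta$ grows, $A_1$ strictly decreases while $B_0$ and $B_1$ increase. So $\alpha(\Delta)$ is continuous and strictly increasing, and substitution gives $\alpha(0)=\alpha_0$.

At $\alpha=\alpha(\Delta)$ we have $c_1/(M-1)=c_2/(M(K-1))=:c_*>0$. Since $L$ is convex in the kernel and $\mathbb Ef_\Delta=0$,
$$\tau\big(L(f)-L(f_\Delta)\big)\ge\alpha(A_0+A_1)\,\mathcal E(f)-(c_0-c_*)\,\mathcal V(f)+c_*N\|\mathbb Ef\|^2 .$$
At $\Delta=0$ we have $A_1=(M-1)A_0$ and $B_1=(M-1)B_0$, so $c_0=c_*$. Hence $c_0-c_*<\lambda\alpha(A_0+A_1)$ for all small $\Delta>0$. By (1), $f_\Delta$ is then a minimizer, and every minimizer $f$ has $\mathcal V(f)=0$.

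For such an $f$, the kernel $G_f-G_{f_\Delta}$ vanishes on augmentation pairs, and the convexity bound is an equality. The function $\log(1+\sum_ie^{t_i})$ is strictly convex. So $G_f-G_{f_\Delta}$ vanishes almost surely on the pairs $(x,x^+)$, and then on the pairs $(x,x^-)$. Thus $f$ is an orthogonal image of $f_\Delta$. ∎
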